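\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hd}{\mathcal{H}_d}

\title{Weak Convergence by Reflection for the Origin-Invariant\\ Cram\'er--von Mises Statistic in General Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem for the origin-invariant Cram\'er--von Mises statistic $\bar\omega_d^2$. For iid uniform points in $[0,1]^d$, the empirical process indexed by all $2^d$ corners and all locations converges in $\ell^\infty$ to a tight Gaussian process. Consequently $n\bar\omega_d^2$ converges to a weighted sum of independent $\chi^2_1$ variables, with weights summing to $2^{-d}-3^{-d}$. Mandap deduced this from the Donsker theorem for Vapnik--Chervonenkis classes. We instead attach random signs to the sample and apply L\'evy's reflection argument once in each coordinate. This reduces the oscillation of the process to the fourth moment of a single scalar sum. The resulting estimate both constructs the continuous limit and proves convergence to it. No chaining, entropy bound, exponential inequality or Poissonization is used.
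\end{abstract}

\section{Introduction}\label{sec:intro}

The Cram\'er--von Mises (CvM) test measures the squared $L^2$ distance between an empirical distribution function (EDF) and its hypothesized mean. For a uniform sample on $[0,1]$,
\[
  n\int_0^1\bigl(F_n(t)-t\bigr)^2\,dt\;\xrightarrow{\;\mathcal D\;}\;\sum_{k\ge1}\frac{\gamma_k^2}{k^2\pi^2},
\]
where the $\gamma_k$ are independent standard normal variables \cite{AD}.

In higher dimensions there is one EDF for each corner of the cube. To test complete spatial randomness (CSR) in the plane without preferring a corner, Zimmerman \cite{Z93,Z94} averaged the four CvM functionals. The average $\bar\omega_d^2$ over the $2^d$ corners of $[0,1]^d$ was studied as a discrepancy by Cl\'ement, Kirk, Owen and Rusch \cite{CKOR}, and as a test statistic by Mandap \cite{M}. The main result of \cite{M} is the weak convergence of the all-corners empirical process, together with its asymptotic equicontinuity and the null law of $n\bar\omega_d^2$ (Theorem~3.11, Corollary~3.12 and Theorem~5.1 there). Its proof invokes the Donsker theorem for Vapnik--Chervonenkis (VC) classes, which rests on a covering-number bound and a chaining argument.

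This paper proves the same statements, for every $d\ge1$, without that machinery. The steps are:
\begin{enumerate}
\item \textbf{Reflection.} For a sum with random signs, maximizing over a threshold in one coordinate at most doubles the fourth moment. Maximizing over orthants therefore costs a factor $2^d$ (Lemma~\ref{lem:orthant}).
\item \textbf{Oscillation bound.} Moving one threshold by less than $1/m$ changes an orthant only inside one of $dm$ fixed slabs. For large $n$ each slab contributes a fourth moment of order $m^{-2}$, so the total is of order $1/m$ (Proposition~\ref{prop:osc}).
\item \textbf{Process-level weak convergence.} The same bound passes to the Gaussian limit and makes it continuous. Rounding to a grid then reduces weak convergence to the finite-dimensional central limit theorem (Theorems~\ref{thm:limit} and~\ref{thm:main}).
\item \textbf{Null law.} Parseval's identity gives the quadratic limit and the trace (Theorem~\ref{thm:null}).
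\end{enumerate}
The limit theorem is known and the individual devices are classical. Our contribution is the short route through them. Section~\ref{sec:literature} gives their sources and compares the argument with earlier proofs.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Corners and the empirical process}

Let $I_d=\{0,1\}^d\times[0,1]^d$ be the set of corner--location pairs. It is compact for the maximum-norm distance $|j-l|$ of $\R^{2d}$, and two indices at distance less than $1$ have the same corner. For $j=(c,x)\in I_d$, define the orthant indicator
\[
  f_j(z)=f_{c,x}(z)=\prod_{k=1}^d\one\bigl\{(-1)^{c_k}z_k\le(-1)^{c_k}x_k\bigr\},\qquad z\in[0,1]^d .
\]
We assume CSR throughout: $X_1,X_2,\dots$ are iid with the uniform law $P_0$ on $[0,1]^d$. Put
\begin{gather*}
  Z_n(j)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(f_j(X_i)-P_0f_j\bigr),\\
  K_d(j,l)=P_0(f_jf_l)-P_0f_j\,P_0f_l,\qquad \rho(j,l)=\|f_j-f_l\|_{L^2(P_0)}.
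\end{gather*}
By the multivariate central limit theorem (CLT), the finite-dimensional distributions of $Z_n$ converge to centered Gaussian laws with covariance $K_d$.

Let $\nu_d=2^{-d}\sum_c\delta_c\otimes dx$ be the uniform probability measure on $I_d$, and let $\Hd=L^2(I_d,\nu_d)$. The \emph{origin-invariant statistic} is defined by $n\bar\omega_d^2=\|Z_n\|_{\Hd}^2$.

\subsection{Two properties of orthants}

Write $J$ for the countable set of indices with rational coordinates.
\begin{itemize}
\item[(A)] If $x$ and $y$ differ only in coordinate $k$, then $f_{c,x}(z)=f_{c,y}(z)$ unless $z_k$ lies in the closed interval between $x_k$ and $y_k$.
\item[(B)] Every $j=(c,x)$ is the limit of indices $j_s\in J$ such that $f_{j_s}\to f_j$ pointwise. Indeed, approximate $x_k$ by rationals in $[x_k,1]$ if $c_k=0$, and in $[0,x_k]$ if $c_k=1$.
\end{itemize}
Changing one coordinate at a time and using (A), we get
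\[
  \rho\bigl((c,x),(c,y)\bigr)^2=P_0|f_{c,x}-f_{c,y}|\le\sum_{k=1}^d|x_k-y_k|.
\]
Hence $\rho$ and $K_d$ are continuous on $I_d\times I_d$, and $(I_d,\rho)$ is totally bounded.

For an integer $m\ge1$, the \emph{oscillation} of $g\in\ell^\infty(I_d)$ is the seminorm
\[
  w_m(g)=\sup\bigl\{|g(j)-g(l)|:\ |j-l|<1/m\bigr\}.
\]
By (B), the supremum defining $w_m(Z_n)$ may be restricted to $J$, so it is measurable. The same applies to each supremum in the proof of Proposition~\ref{prop:osc}.

\subsection{Weak convergence}

For a Borel random element $G$ of $\ell^\infty(I_d)$, the Hoffmann--J\o rgensen convergence $Z_n\rightsquigarrow G$ means that $\E^*h(Z_n)\to\E h(G)$ for every bounded continuous $h:\ell^\infty(I_d)\to\R$, where $\E^*$ is outer expectation. By the portmanteau theorem, which holds in any metric space, it is enough to check this for bounded Lipschitz $h$ \cite[Thm.~1.3.4]{VW}.

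\section{Main results}\label{sec:results}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of all other variables.

\subsection{The reflection inequality}

\begin{lemma}[L\'evy's inequality]\label{lem:levy}
Let $v_1,\dots,v_n$ be fixed vectors in a normed space, and put $V_r=\sum_{i\le r}\varepsilon_iv_i$. Then
\[
  \E\max_{0\le r\le n}\|V_r\|^4\le2\,\E\|V_n\|^4 .
\]
\end{lemma}

\begin{proof}
Fix $t>0$ and let $\tau$ be the first $r$, if any, with $\|V_r\|>t$. On $\{\tau=r\}$, at least one of $V_n$ and $2V_r-V_n$ has norm greater than $t$, because their average is $V_r$. Reversing the signs $\varepsilon_{r+1},\dots,\varepsilon_n$ exchanges these two vectors and preserves both the probability measure and the event $\{\tau=r\}$. Thus $\Prob(\tau=r)\le2\,\Prob(\tau=r,\ \|V_n\|>t)$. Sum over $r$ and integrate against $4t^3\,dt$.
\end{proof}

\begin{lemma}[Reflection over orthants]\label{lem:orthant}
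For fixed $a_1,\dots,a_n\in\R^d$ and $b_1,\dots,b_n\in\R$,
\[
  \E\sup_{x\in\R^d}\Bigl|\sum_{i=1}^n\varepsilon_ib_i\prod_{k=1}^d\one\{a_{ik}\le x_k\}\Bigr|^4
  \le2^d\,\E\Bigl|\sum_{i=1}^n\varepsilon_ib_i\Bigr|^4 .
\]
\end{lemma}

\begin{proof}
For $0\le k\le d$, put $M_k=\sup_x\bigl|\sum_i\varepsilon_ib_i\prod_{s\le k}\one\{a_{is}\le x_s\}\bigr|$. It suffices to show that $\E M_k^4\le2\,\E M_{k-1}^4$ for each $k\ge1$. Relabel the terms so that $a_{1k}\le\dots\le a_{nk}$, which changes neither expectation. Apply Lemma~\ref{lem:levy} in $\ell^\infty(\R^d)$ to
\[
  v_i(x)=b_i\prod_{s<k}\one\{a_{is}\le x_s\}.
\]
Each set $\{i:a_{ik}\le x_k\}$ is an initial segment, so $M_k\le\max_r\|V_r\|_\infty$, while $\|V_n\|_\infty=M_{k-1}$.
\end{proof}

\subsection{The oscillation bound}

\begin{proposition}[Fourth moment of the oscillation]\label{prop:osc}
For all $m,n\ge1$,
\[
  \E\,w_m(Z_n)^4\le C_d\Bigl(\frac1m+\frac1n\Bigr),\qquad C_d=3072\,d^5\,4^d .
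\]
\end{proposition}

\begin{proof}
\emph{Random signs.} Let $R_n(j)=n^{-1/2}\sum_i\varepsilon_if_j(X_i)$. Define $Z_n'$ and $R_n'$ from an independent copy $(X_i')$ of the sample, with the same signs. Since $Z_n(j)=\E[Z_n(j)-Z_n'(j)\mid X_1,\dots,X_n]$, Jensen's inequality gives $\E w_m(Z_n)^4\le\E w_m(Z_n-Z_n')^4$. Exchanging $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$ preserves the joint law and turns $Z_n-Z_n'$ into $R_n-R_n'$. By the triangle inequality in $L^4$,
\begin{equation}\label{eq:sym}
  \E\,w_m(Z_n)^4\le16\,\E\,w_m(R_n)^4 .
\end{equation}

\emph{Slabs.} Consider the $dm$ slabs
\[
  S=\bigl\{z\in[0,1]^d:\ |z_k-r/m|\le1/m\bigr\},\qquad 1\le k\le d,\quad1\le r\le m,
\]
and for each corner $c$ and slab $S$ put
\[
  M_{c,S}=\sup_{x\in[0,1]^d}\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\one_S(X_i)f_{c,x}(X_i)\Bigr|.
\]
Suppose that $x$ and $y$ differ in one coordinate only, and by less than $1/m$. By (A), the function $f_{c,x}-f_{c,y}$ vanishes outside some slab $S$, so $|R_n(c,x)-R_n(c,y)|\le2M_{c,S}$. Any two indices at distance less than $1/m$ are joined by at most $d$ such moves. Therefore
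\begin{equation}\label{eq:slabs}
  w_m(R_n)^4\le(2d)^4\max_{c,S}M_{c,S}^4\le(2d)^4\sum_{c,S}M_{c,S}^4 .
\end{equation}

\emph{One scalar moment.} Condition on the sample and apply Lemma~\ref{lem:orthant} with $a_{ik}=(-1)^{c_k}X_{ik}$ and $b_i=n^{-1/2}\one_S(X_i)$. With $p=P_0(S)\le2/m$, this gives
\begin{equation}\label{eq:moment}
  \E M_{c,S}^4\le\frac{2^d}{n^2}\,\E\Bigl(\sum_{i=1}^n\varepsilon_i\one_S(X_i)\Bigr)^4
  =2^d\,\frac{np+3n(n-1)p^2}{n^2}
  \le2^d\,\frac{12}{m}\Bigl(\frac1m+\frac1n\Bigr).
\end{equation}
The sum in \eqref{eq:slabs} has $2^ddm$ terms, so \eqref{eq:sym}--\eqref{eq:moment} prove the claim.
\end{proof}

\subsection{Existence of a continuous limit process}

\begin{theorem}[Continuous Gaussian limit]\label{thm:limit}
There is a centered Gaussian process $G$ on $I_d$ with covariance $K_d$ and continuous paths. It is a tight Borel random element of $\ell^\infty(I_d)$, and $\E\,w_m(G)^4\le C_d/m$ for all $m\ge1$.
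\end{theorem}

\begin{proof}
The kernel $K_d$ is the covariance of $Z_1$, so Kolmogorov's extension theorem provides a centered Gaussian family $(G(j))_{j\in J}$ with this covariance. Let $\Phi(g)$ be the maximum of $|g(j)-g(l)|^4$ over finitely many pairs $j,l\in J$ with $|j-l|<1/m$. For $L>0$, the multivariate CLT and Proposition~\ref{prop:osc} give
\[
  \E\min(\Phi(G),L)=\lim_{n\to\infty}\E\min(\Phi(Z_n),L)\le C_d/m .
\]
Let $W_m$ be the supremum of $|G(j)-G(l)|$ over all such pairs. By monotone convergence, $\E W_m^4\le C_d/m$. Since $W_m$ decreases in $m$, it tends to $0$ almost surely. In other words, $G$ is almost surely uniformly continuous on $J$.

Set $G=0$ on the exceptional null set, and extend each path continuously to $I_d$. Then $w_m(G)=W_m$. An almost sure limit of centered Gaussian vectors is centered Gaussian with the limiting covariance, and $K_d$ is continuous, so the extension has the required law. Finally, $C(I_d)$ is a separable closed subspace of $\ell^\infty(I_d)$. Its Borel $\sigma$-field is generated by the evaluations, and every Borel law on a complete separable metric space is tight.
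\end{proof}

\subsection{Process-level weak convergence}

\begin{theorem}[Weak convergence of the all-corners process]\label{thm:main}
Under CSR, $Z_n\rightsquigarrow G$ in $\ell^\infty(I_d)$ for every $d\ge1$.
\end{theorem}

\begin{proof}
Let $\pi_m(c,x)=(c,\lfloor mx\rfloor/m)$, with rounding in each coordinate, and let $h$ be bounded and $1$-Lipschitz. Since $|j-\pi_m(j)|<1/m$,
\[
  h(g\circ\pi_m)-w_m(g)\le h(g)\le h(g\circ\pi_m)+w_m(g),\qquad g\in\ell^\infty(I_d).
\]
Both bounds are measurable when $g=Z_n$ or $g=G$. Hence
\[
  \bigl|\E^*h(Z_n)-\E h(G)\bigr|
  \le\bigl|\E h(Z_n\circ\pi_m)-\E h(G\circ\pi_m)\bigr|+\E\,w_m(Z_n)+\E\,w_m(G).
\]
Now $h(g\circ\pi_m)$ is a bounded continuous function of finitely many values of $g$. The first term on the right therefore tends to $0$ as $n\to\infty$, by the multivariate CLT. By Proposition~\ref{prop:osc} and Theorem~\ref{thm:limit}, the upper limit of the left side is at most $2(C_d/m)^{1/4}$. Let $m\to\infty$.
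\end{proof}

\begin{corollary}[Equicontinuity in the intrinsic semimetric]\label{cor:equi}
Almost every path of $G$ is bounded and uniformly $\rho$-continuous, and for every $\eta>0$,
\[
  \lim_{\delta\downarrow0}\limsup_{n\to\infty}\Prob^*\Bigl(\sup_{\rho(j,l)<\delta}|Z_n(j)-Z_n(l)|>\eta\Bigr)=0 .
\]
\end{corollary}

\begin{proof}
Put $u_\delta(g)=\sup_{\rho(j,l)<\delta}|g(j)-g(l)|$ and $N=\{(j,l):\rho(j,l)=0\}$. We have $\E(G(j)-G(l))^2\le\rho(j,l)^2$. So, almost surely, $G(j)=G(l)$ on a countable dense subset of $N$, and then on all of $N$ by continuity. For such a path and any $t>0$, the continuous function $\rho$ has no zero on the compact set $\{(j,l):|G(j)-G(l)|\ge t\}$, and is thus bounded away from zero there. Hence $u_\delta(G)\to0$ almost surely as $\delta\downarrow0$.

Theorem~\ref{thm:main}, applied to $h=\min(1,u_\delta/\eta)$, bounds the upper limit in $n$ by $\E\min(1,u_\delta(G)/\eta)$. This tends to $0$ by dominated convergence.
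\end{proof}

\section{Asymptotic null law}\label{sec:null}

Define the covariance operator on $\Hd$ by $(T_dv)(j)=\int K_d(j,l)v(l)\,d\nu_d(l)$.

\begin{theorem}[Null law and trace identity]\label{thm:null}
The operator $T_d$ is compact, self-adjoint, positive and trace class. Its eigenvalues $\lambda_k$, counted with multiplicity, sum to $2^{-d}-3^{-d}$. Under CSR,
\[
  n\bar\omega_d^2\;\xrightarrow{\;\mathcal D\;}\;\sum_{k\ge1}\lambda_k\gamma_k^2,\qquad\gamma_k\ \text{iid}\ N(0,1).
\]
\end{theorem}

\begin{proof}
Elements of $\ell^\infty(I_d)$ need not be measurable, so put $q(g)=\inf\{\|v\|_{\Hd}:v\text{ Borel},\ v\ge|g|\}$. This functional is $1$-Lipschitz for the supremum norm and equals $\|g\|_{\Hd}$ when $g$ is Borel. Applying Theorem~\ref{thm:main} to bounded continuous functions of $q^2$ shows that $n\bar\omega_d^2$ converges in distribution to $\|G\|_{\Hd}^2$.

The kernel $K_d$ is bounded and symmetric, so $T_d$ is Hilbert--Schmidt and self-adjoint. By the spectral theorem, $\Hd$ has an orthonormal basis $(e_k)$ with $T_de_k=\lambda_ke_k$. The variables
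\[
  \zeta_k=\langle G,e_k\rangle=\lim_{m\to\infty}\langle G\circ\pi_m,e_k\rangle
\]
are limits of finite linear combinations of values of $G$, so they are jointly centered Gaussian. Fubini's theorem gives $\E\zeta_k\zeta_s=\langle T_de_k,e_s\rangle=\lambda_k\one\{k=s\}$. Thus $\lambda_k\ge0$, and the $\zeta_k$ are independent with laws $N(0,\lambda_k)$. Parseval's identity $\|G\|_{\Hd}^2=\sum_k\zeta_k^2$ now identifies the limit law. Taking expectations in the same identity gives
\[
  \sum_k\lambda_k=\int_{I_d}K_d(j,j)\,d\nu_d(j)
  =\int_{[0,1]^d}\Bigl(\prod_{k=1}^dx_k-\prod_{k=1}^dx_k^2\Bigr)dx=2^{-d}-3^{-d},
\]
where the substitutions $x_k\mapsto1-x_k$ show that all corners contribute equally.
\end{proof}

\begin{remark}
For $d=1$ we have $K_1((c,x),(c',y))=(-1)^{c+c'}(\min(x,y)-xy)$. The functions $(-1)^c\sqrt2\sin(k\pi x)$ are eigenfunctions with eigenvalues $1/(k^2\pi^2)$. These exhaust the trace $1/6$, so the classical law is recovered. For $d=2$ the statistic is Zimmerman's four-corner average, and the limit is the one considered in \cite{Z94}.
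\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of established results}

Theorems~\ref{thm:limit} and~\ref{thm:main} give Theorem~3.11 of \cite{M}. Corollary~\ref{cor:equi}, with the bound on $\rho$ in Section~\ref{sec:prelim}, gives its Corollary~3.12. Theorem~\ref{thm:null} gives its Theorem~5.1 and the accompanying operator properties. No result of \cite{M} is used. Beyond basic integration theory and properties of Gaussian vectors, the inputs are the multivariate CLT, Kolmogorov's extension theorem on a countable set, tightness of laws on complete separable spaces, the portmanteau theorem, and the spectral theorem for compact self-adjoint operators.

The arguments of Section~\ref{sec:results} use the uniformity of $P_0$ only through its one-dimensional marginals. They therefore apply unchanged to iid samples from any law on the cube with uniform marginals.

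\subsection{Relationship to the literature}\label{sec:literature}

For a single corner, Theorem~\ref{thm:main} is Donsker's theorem \cite{Do}, extended to higher dimensions by Dudley \cite{Du}. The earlier proofs known to us control the oscillation in one of three ways.
\begin{enumerate}
\item \textbf{Entropy.} One bounds covering or bracketing numbers, applies an exponential inequality at each scale, and sums over scales by chaining \cite[Chs.~2.2--2.6]{VW}. This is the proof behind \cite{M}. Of its VC version we keep only the symmetrization. Lemma~\ref{lem:orthant} and a count of slabs replace the rest.
\item \textbf{Moment criteria.} Bickel and Wichura \cite{BW} and Neuhaus \cite{Ne} work in a multiparameter Skorokhod space. The moment condition of \cite{BW} on neighboring blocks is quick to check, but it relies on a fluctuation inequality proved by induction from Billingsley's one-parameter inequality, itself a multiscale result \cite{Bi}. Here neither that inequality nor that space is needed.
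\item \textbf{Poissonization.} One passes to a process with independent increments, applies maximal and exponential inequalities, and returns to a fixed sample size; see \cite{Ei}. Einmahl and Ruymgaart \cite{ER} determine the order of magnitude of the moments of the modulus of continuity, which is finer information than Proposition~\ref{prop:osc}. Marckert's simple proof \cite{Ma}, which covers $d=1$, corrects a Poisson random walk and assumes the invariance principle for random walks. Here the signs supply independent increments at a fixed sample size, and no functional limit theorem is assumed.
\end{enumerate}
A preprint of Nishiyama \cite{Ni} announces a general Donsker criterion without chaining. We do not count it as an available proof. In the version cited, its basic inequality (Lemma~1.7), applied to the four two-step martingales ending at $(\pm\varepsilon_1\pm\varepsilon_2)/2$, would give $\log2\le1/2$.

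The devices in our proof come from the following sources. Lemma~\ref{lem:levy} and its proof are the standard vector-valued form of L\'evy's inequality \cite[Prop.~2.3]{LT}, and \eqref{eq:sym} is the usual symmetrization inequality \cite[Lemma~2.3.1]{VW}. Lemma~\ref{lem:orthant} is a form of the multiparameter L\'evy inequality; see Paranjape and Park \cite{PP}. Summing a maximal inequality over short intervals is the classical tightness argument for random walks \cite{Bi}. The proof of Theorem~\ref{thm:null} is the Karhunen--Lo\`eve argument of \cite{KS,AD}.

The two closest precedents are Wichura \cite{Wi} and Marcus and Zinn \cite{MZ}. Wichura obtained weak convergence of multiparameter partial-sum processes from coordinatewise maximal inequalities. Marcus and Zinn bounded weighted empirical processes on the line by symmetrizing, ordering the sample and applying L\'evy's inequality. Our proof combines these two ideas on slabs. We have not found this combination written out as a proof of the multivariate theorem.

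\subsection{Limitations}

\begin{enumerate}
\item \textbf{Sharpness.} Proposition~\ref{prop:osc} is chosen for brevity. Neither its constant nor its rate in $m$ is optimized.
\item \textbf{Dependence.} Inequality \eqref{eq:sym} uses independence. The argument does not address the separate finite-dimensional results of \cite{M} for mixing sequences.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

Once the sample is sorted along a coordinate, a threshold in that coordinate selects a partial sum, and reflection removes the threshold at the cost of a factor two. Doing this $d$ times on each slab gives the oscillation bound. The continuous Gaussian limit, weak convergence in $\ell^\infty(I_d)$, asymptotic equicontinuity and the null law of the origin-invariant statistic all follow from that bound and the finite-dimensional CLT.

\end{document}
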